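# Strong Order One for the Geometric Euler–Maruyama Scheme under Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers and generative models on curved spaces simulate stochastic differential equations on Riemannian manifolds, usually with the geometric Euler–Maruyama (GEM) scheme. Zhan and Sugiyama proved that GEM has strong order $1/2$ on well-embedded submanifolds of Euclidean space. We prove that the same scheme has strong order $1$, in every $L^p$, when its Gaussian increments are obtained from the driving noise by parallel transport. The only hypotheses are completeness, bounded sectional curvature and a Lipschitz drift, and the order is optimal. For the projected increments of Zhan and Sugiyama, we show that order $1/2$ is sharp and that the only geometric bound it requires is on the second fundamental form. For Riemannian Langevin dynamics under the Bakry–Émery condition, a first-order bound holds uniformly in time.

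## 1 Introduction

Many sampling problems and diffusion models are posed on a Riemannian manifold $\mathcal M$ (De Bortoli et al., 2022; Bharath et al., 2025). They require simulating the stochastic differential equation (SDE)
$$dX_t=V(X_t)\,dt+dB^{\mathcal M}_t,\qquad X_0=x_0,\quad t\in[0,T],\tag{1}$$
whose generator is $\frac12\Delta+V$. The case $V=-\frac12\nabla\phi$ is Riemannian Langevin dynamics (RLD). With $h=T/N$ and $t_k=kh$, the GEM scheme is
$$X^h_{k+1}=\exp_{X^h_k}\big(hV(X^h_k)+\sqrt h\,\xi_k\big),\qquad X_0^h=x_0,\tag{2}$$
where, given the past, $\xi_k$ is a standard Gaussian vector in $T_{X^h_k}\mathcal M$.

Strong convergence concerns the pathwise error
$$\mathrm{Err}:=\max_{0\le k\le N}d(X^h_k,X_{t_k}),$$
where $d$ is the Riemannian distance. The two processes receive their noise in different tangent spaces, so any bound on $\mathrm{Err}$ must specify how $\xi_k$ is obtained from the noise of (1).

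Zhan and Sugiyama (2026) embed $\mathcal M$ in $\mathbb R^n$ and project one ambient Brownian motion onto both tangent spaces. They prove $\mathbb E[\mathrm{Err}^p]\le\mathcal O(\exp(T^p))h^{p/2}$. Their hypotheses are bounds on the second fundamental form $\mathrm{II}$, on $\nabla\mathrm{II}$, on $V$ and on $\nabla V$, together with a bi-Lipschitz embedding. They ask for intrinsic hypotheses and for a better dependence on $T$.

**Our results.** We answer both questions and double the order.

**Theorem 1** (Strong order one, see Theorem 4). *Let $\mathcal M$ be complete with bounded sectional curvature, and let $\nabla V$ be bounded. If $\xi_k$ is obtained from the noise of (1) by parallel transport, then for every $1\le p<\infty$,*
$$\mathbb E[\mathrm{Err}^p]\lesssim e^{CT}h^{p}.$$

No embedding, injectivity radius, derivative of the curvature or second derivative of $V$ is involved, and $V$ may be unbounded. The algorithm (2) is unchanged. The change of coupling is necessary: already on the circle, no function of the ambient Brownian increments has mean-square order above $1/2$ (Proposition 6).

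**Theorem 2** (Long-time error of RLD, see Theorem 12). *If moreover $V=-\frac12\nabla\phi$ and the Bakry–Émery condition holds, the two processes can be coupled so that*
$$\sup_{k\ge0}\mathbb E\big[d(X^h_k,X_{t_k})^p\big]\lesssim h^p,\qquad \mathbb E[\mathrm{Err}^p]\lesssim(1+T)h^p .$$

**Technical overview.** Under parallel transport, one step creates an error of size $h^{3/2}$. The centered parts of these errors form a martingale and add up to $\mathcal O(h)$. The difficulty is their conditional mean, the bias. The classical argument for order one needs a bias of size $h^2$ (Milstein and Tretyakov, 2021). Our hypotheses only give $h^{3/2}$, which adds up to $h^{1/2}$ if estimated term by term.

We show that, up to $\mathcal O(h^2)$, the bias is the mean of a quantity of size $h^{3/2}$ that changes sign when a step is run backwards. The sum of these means is then controlled by a forward and a backward martingale, each of size $h$.

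**Contributions.**

1. We prove strong order $1$ for GEM under intrinsic hypotheses. No coupling gives a higher order, and both curvature bounds are needed for a uniform constant.
2. For projected noise we determine the sharp order $1/2$, without assumptions on $\nabla\mathrm{II}$, on the global embedding, or on $\sup|V|$.
3. For RLD we replace the exponential dependence on $T$ by a linear one.

Sections 2 and 3 cover earlier work and notation. Section 4 states the strong convergence results and proves the main one from five estimates, whose proofs are in the appendices. Section 5 treats RLD, and Section 6 discusses limitations.

## 2 Related Works

**Numerical solutions of manifold SDEs.** Strong orders up to $1/2$ were obtained on matrix groups by Piggott and Solo (2016), on embedded manifolds by Wang and Solo (2025) and Zhan and Sugiyama (2026), and on homogeneous spaces by Cox and Luesink (2026). Wang and Solo (2026) reach a higher order on $\mathrm{SO}(n)$ and $\mathrm{SE}(n)$ by adding Milstein corrections to the scheme.

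The closest intrinsic analysis is that of Cheng et al. (2022). They use parallel transport to prove a one-step mean-square error $\mathcal O(h^3)$ under bounded sectional curvature, and deduce a Wasserstein error $\tilde{\mathcal O}(h^{1/2})$. Lemmas 7(i) and 8 below are versions of their local estimates. Our gain comes from cancellation between different steps.

**Order one by coupling.** Cruzeiro et al. (2004) showed that, for elliptic SDEs with smooth coefficients, changing the driving Brownian motion gives a scheme of strong order one without Lévy areas. Davie (2014) developed related couplings. Their results suggest order one for GEM when all data have enough bounded derivatives. Our main task is to remove these derivative bounds, along with any lower bound on the injectivity radius.

**Regularization by noise.** For additive noise in $\mathbb R^m$ and bounded $\alpha$-Hölder drift, Butkovsky et al. (2021) obtain every order below $(1+\alpha)/2$. Our cancellation argument is a discrete, covariant form of the decomposition of Lyons and Zheng (1988). Shaposhnikov (2016) used time reversal in a similar way to bound integrals of derivatives of bounded functions along Brownian paths.

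**GEM for RLD.** Bharath et al. (2025) prove weak order one on compact manifolds for smooth test functions. They also refer to a companion study of mean-square convergence, which we have not seen.

## 3 Preliminaries

Throughout, $(\mathcal M,g)$ is a smooth, complete, connected Riemannian manifold of dimension $m$ without boundary, and $V$ is a smooth vector field. In this section we suppose $|\mathrm{Sec}|\le K$.

### 3.1 Riemannian Geometry

**Transport and reversal.** For $v\in T_x\mathcal M$, let $\Pi_v$ be parallel transport along $t\mapsto\exp_x(tv)$, $t\in[0,1]$. The *reversal* of $v$ is $\bar v:=-\Pi_vv$. The map $v\mapsto\bar v$ is an involution of $T\mathcal M$, and $\Pi_{\bar v}=\Pi_v^{-1}$. It preserves $|v|$ and, by Liouville's theorem, the measure $\mathrm{vol}(dx)\,dv$. We put
$$D(v):=\Pi_v^{-1}V(\exp_xv)-V(x).$$

**Lifted balls.** Let $\mathcal B_x(r)$ be the open ball of radius $r$ in $T_x\mathcal M$, with the metric $\exp_x^*g$. We fix a small radius $r_0=r_0(m,K)$ as in Appendix A. Then $\exp_x$ is a local isometry on $\mathcal B_x(10r_0)$, and we identify tangent spaces through its differential. The exponential map of the lifted metric is written $\mathrm{Exp}$.

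By Lemma A.1, any $y,z\in\mathcal B_x(r_0)$ are joined by exactly one geodesic of length less than $4r_0$. Its initial velocity is written $\mathrm{Log}_yz$. For $e,v,w\in T_x\mathcal M$ with $|e|+|v|+|w|<r_0$, define
$$\Gamma(e,v,w):=\mathrm{Log}_v\mathrm{Exp}_e(\Pi_ew)\in T_{\exp_xv}\mathcal M .$$
Thus $\exp_{\exp_xv}\Gamma(e,v,w)=\exp_{\exp_xe}(\Pi_ew)$.

**Short paths.** A continuous path starting at $x$ is *$r$-short* if it lifts through $\exp_x$ to a path in $\mathcal B_x(r)$ starting at $0$. The endpoint of the lift is its *displacement*. Let $G$ be the set of paths on $[0,h]$ that are $r_0$-short and whose time reversal is also $r_0$-short. By Lemma A.1, $G$ contains all $(r_0/3)$-short paths. Moreover, reversing a path in $G$ changes its displacement from $v$ to $\bar v$.

### 3.2 SDE on a Riemannian Manifold

We realize (1) on the orthonormal frame bundle (Hsu, 2002). Thus $B$ is an $\mathbb R^m$-valued Brownian motion in a filtration $(\mathcal F_t)$, and $U_t:\mathbb R^m\to T_{X_t}\mathcal M$ is the horizontal frame along $X$. Itô's formula reads
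$$df(X_t)=\langle\nabla f,U_t\,dB_t\rangle+\big(\tfrac12\Delta f+Vf\big)\,dt .$$
We write $\mathbb P_x$ for the process started at $x$, and $\mathbb P^0_x$ when the drift is zero. Let $\mathsf p_t$ be the heat kernel of $\frac12\Delta$.

We use two known facts. Their constants depend only on $m$ and $K$.

**(F1)** (Tam, 2010.) There is a smooth function $F$ with $d(x_0,\cdot)+1\le F\le d(x_0,\cdot)+C$ and $|\nabla F|+|\nabla^2F|\le C$. This is stated for noncompact manifolds. In the compact case, apply it to $\mathcal M\times\mathbb R$ and restrict.

**(F2)** (Li and Yau, 1986.) For $0<t<t'$,
$$\mathsf p_t(x,y)\le\mathsf p_{t'}(x,z)\,(t'/t)^m\exp\Big(\frac{d(y,z)^2}{t'-t}+C(t'-t)\Big).$$
Their Gaussian upper bound and volume comparison also give $\varepsilon>0$ such that $\mathbb E^0_z\exp(\varepsilon d(z,X_t)^2/t)\le C$ for all $z$ and all $t\le1$.

## 4 $p$-Strong Convergence of GEM

### 4.1 Main Results

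**Assumption I.** The sectional curvature satisfies $|\mathrm{Sec}|\le K$.

**Assumption II.** The drift satisfies $\|\nabla V\|_{\rm op}\le L$. In particular, $|D(v)|\le L|v|$.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and put $\Lambda_0:=1+|V(x_0)|$. Unless stated otherwise, constants $C,c>0$ depend only on $m,K,L$ and the moment exponents, and may change from line to line.

**Definition 3** (Transport coupling). Let $v_{k,s}$ be the lift of $s\mapsto X_{t_k+s}$ through $\exp_{X_{t_k}}$ that starts at $0$. Let $\sigma_k$ be the minimum of $h$ and the first time $|v_{k,s}|=r_0$, and put $v_k:=v_{k,\sigma_k}$. Carry the noise of step $k$ back to $T_{X_{t_k}}\mathcal M$ by setting
$$\beta_k:=\int_0^hO_{k,s}U_{t_k+s}\,dB_{t_k+s},\qquad O_{k,s}:=\begin{cases}\Pi_{v_{k,s}}^{-1},&s<\sigma_k,\\ U_{t_k}U_{t_k+s}^{-1},&s\ge\sigma_k.\end{cases}$$
Start from $e_0=0$. Given $e_k$ with $\exp_{X_{t_k}}e_k=X^h_k$, set
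$$\sqrt h\,\xi_k:=\Pi_{e_k}\beta_k,\qquad w_k:=\beta_k+h\Pi_{e_k}^{-1}V(X^h_k),$$
so that $X^h_{k+1}=\exp_{X^h_k}(\Pi_{e_k}w_k)$. If $\sigma_k=h$ and $|e_k|+|v_k|+|w_k|<r_0$, put $e_{k+1}:=\Gamma(e_k,v_k,w_k)$. Otherwise let $e_{k+1}$ be a shortest vector from $X_{t_{k+1}}$ to $X^h_{k+1}$, chosen by a fixed Borel rule.

The maps $O_{k,s}$ are adapted isometries. By Lévy's characterization, $\xi_k$ is standard Gaussian given $\mathcal F_{t_k}$, so $X^h$ is exactly the scheme (2). If the injectivity radius exceeds $3r_0$, all geodesics in the definition are minimizing. On $\mathbb R^m$ with the standard frame, $\sqrt h\,\xi_k$ is the usual Brownian increment.

**Theorem 4.** *Let Assumptions I and II hold, and let $1\le p<\infty$. There is $C=C(m,K,L,p)$ such that, for all $x_0$, $T>0$ and $h=T/N\le1$, the transport coupling satisfies*
$$\Big\|\max_{0\le k\le N}d(X^h_k,X_{t_k})\Big\|_p\le Ce^{CT}\Lambda_0^3\,h .$$

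By the Gauss equation, a bound on $\mathrm{II}$ implies Assumption I. Theorem 4 therefore applies whenever the main theorem of Zhan and Sugiyama (2026) does, and in particular on every compact manifold. Random initial points are handled by conditioning.

The next result keeps their coupling. Let $P(x):\mathbb R^n\to T_x\mathcal M$ be the orthogonal projection, $W$ a Brownian motion in $\mathbb R^n$, and $\Delta W_k:=W_{t_{k+1}}-W_{t_k}$. The proof is in Appendix E.

**Theorem 5.** *Let $\mathcal M$ be isometrically immersed in $\mathbb R^n$ with $\|\mathrm{II}\|_{\rm op}\le\kappa$, and let Assumption II hold. Let $dX=V(X)\,dt+P(X)\circ dW$ and $\sqrt h\,\xi_k=P(X^h_k)\Delta W_k$. Then for $1\le p<\infty$ and $h\le 1$,*
$$\|\mathrm{Err}\|_p\le Ce^{CT}\Lambda_0^2\sqrt h,\qquad C=C(m,\kappa,L,p).$$

Both orders are sharp. The following is proved in Appendix F.

**Proposition 6.** *Let $V=0$.*

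*(i) On the unit sphere $S^m$, $m\ge2$, with $T$ fixed, every choice of couplings satisfies*
$$\liminf_{h\to0}h^{-1}\,\mathbb E\,d(X^h_N,X_T)\ge\tfrac1{12}m(m-1)Te^{-mT/2}.$$

*(ii) For $m\ge2$ there is $c_m>0$ with the following property. For every $h$, there are an $m$-manifold with $\mathrm{Sec}\ge0$ and one with $\mathrm{Sec}\le0$ on which $\mathbb E\,d(X^h_1,X_h)\ge c_m\sqrt h$ under every coupling.*

*(iii) Let $dX=P(X)\circ dW$ on $S^1\subset\mathbb R^2$, with $T$ fixed. Every $S^1$-valued function $\hat X$ of $\Delta W_0,\dots,\Delta W_{N-1}$ satisfies*
$$\|d(\hat X,X_T)\|_2\ge\big(\tfrac12e^{-T/2}-o(1)\big)\sqrt{Th}\qquad(h\to0).$$

### 4.2 Ideas for Proving Theorem 4

A truncation reduces the theorem to the regime
$$\sup|V|\le\Lambda,\qquad\Lambda\ge1,\qquad h\Lambda^2\le1,\qquad h\le h_0,\tag{R}$$
where $h_0=h_0(m,K)<(r_0/6)^4$ is small. Define the *local error* and the *bias* by
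$$\delta_k:=v_k-\beta_k-hV(X_{t_k}),\qquad b(x):=\mathbb E_x[\delta_0]=\mathbb E_x[v_0]-hV(x).$$
By the Markov property, $\mathbb E[\delta_k\mid\mathcal F_{t_k}]=b(X_{t_k})$.

Cancellation between steps is lost if one follows only the distance $|e_k|$. We therefore follow the vector $e_k$, moved to a fixed tangent space. Let $G_k$ be the event that the path of step $k$ belongs to $G$. Put $Q_0:=\mathrm{id}$ and
$$Q_k:=\mathbf 1_{G_0\cap\dots\cap G_{k-1}}\,\Pi_{v_0}^{-1}\cdots\Pi_{v_{k-1}}^{-1}:\ T_{X_{t_k}}\mathcal M\to T_{X_0}\mathcal M .$$
The estimates of Section 4.3 show that $Q_ke_k$ equals $-\sum_{j<k}Q_j\delta_j$, up to terms that Grönwall's inequality absorbs. Those of Section 4.4 show that this sum has size $h$.

We write $Z=\mathcal O_*(a)$ if $\|Z\|_q\le C_qa$ for every $q<\infty$, uniformly in the starting point.

### 4.3 Local Estimates

The first lemma describes how a step changes the error vector. It is proved in Appendix A.

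**Lemma 7.** *Let Assumption I hold and let $e,v,w\in T_x\mathcal M$.*

*(i) If $|v|+|w|\le1$, then*
$$d\big(\exp_xv,\exp_{\exp_xe}(\Pi_ew)\big)\le|e+w-v|+C(|v|+|w|)^2(|e|+|w-v|).$$

*(ii) If $\varrho:=|e|+|v|+|w|<r_0$, then*
$$\big|\Pi_v^{-1}\Gamma(e,v,w)-(e+w-v)\big|\le C\varrho^2(|e|+|w-v|).$$

The next two lemmas are proved in Appendix B. Put $v_k^*:=\sup_{s\le\sigma_k}|v_{k,s}|$.

**Lemma 8.** *Under Assumptions I, II and (R), we have $v_0^*=\mathcal O_*(\sqrt h)$ and $\delta_0=\mathcal O_*(h^{3/2})$.*

Call step $k$ *regular* if $v_k^*+|\beta_k|<h^{1/4}$. On a regular step, $G_k$ holds and $\sigma_k=h$. By Lemma 8 and Markov's inequality, for every $q$,
$$\mathbb P(\text{step }k\text{ is not regular}\mid\mathcal F_{t_k})\le C_qh^q.\tag{3}$$

**Lemma 9.** *Under Assumptions I and II, $X$ does not explode. For $h\le1$ and every $q<\infty$,*
$$\Big\|\sup_{t\le T}d(x_0,X_t)\Big\|_q+\Big\|\max_{k\le N}d(x_0,X^h_k)\Big\|_q\le Ce^{CT}\Lambda_0 .$$

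### 4.4 Cancellation of the Bias by Time Reversal

A Borel map $A:T\mathcal M\to T\mathcal M$ that preserves base points is a *flux* if
$$A(\bar v)=-\Pi_vA(v)\quad\text{for almost every }v\in T\mathcal M.$$
The maps $v\mapsto v$ and $v\mapsto D(v)$ are examples. The next proposition, proved in Appendix C, identifies the leading part of the bias.

**Proposition 10.** *Under Assumptions I, II and (R), the following hold.*

*(i) For every $x$, the law of $v_0$ under $\mathbb P_x^0$, restricted to $G_0\cap\{|v_0|\le h^{1/4}\}$, is at most twice the Gaussian measure $\mathcal N(0,hI)$.*

*(ii) There is a flux $A$ with $|A(v)|\le Ch^{3/2}e^{3|v|/\sqrt h}\,\mathbf 1_{|v|\le h^{1/4}}$ such that the vector field*
$$a(x):=\mathbb E^0_x[A(v_0)\mathbf 1_{G_0}]$$
*satisfies $\sup_x|b(x)-a(x)|\le C\Lambda h^2$.*

Sums of $a$ along the diffusion obey the same bound as sums of centered variables of size $h^{3/2}$. This is proved in Appendix D.

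**Proposition 11.** *In the same setting, let $S_n:=\sum_{k<n}Q_ka(X_{t_k})$. For every $q<\infty$, under $\mathbb P_{x_0}$,*
$$\Big\|\max_{n\le N}|S_n|\Big\|_q\le C(1+T)\Lambda h .$$

### 4.5 Proof of Theorem 4

Assume (R) in Steps 1–3, and let $q\ge2$.

**Step 1. The accumulated local error.** Write
$$\sum_{k<n}Q_k\delta_k=\sum_{k<n}Q_k\big(\delta_k-b(X_{t_k})\big)+S_n+\sum_{k<n}Q_k(b-a)(X_{t_k}).$$
The first sum is a martingale with increments $\mathcal O_*(h^{3/2})$. By the Burkholder–Davis–Gundy (BDG) inequality, its maximum has $L^q$ norm at most $C\sqrt N h^{3/2}=C\sqrt T\,h$. Propositions 10 and 11 then give
$$\Big\|\max_{n\le N}\Big|\sum_{k<n}Q_k\delta_k\Big|\Big\|_q\le C(1+T)\Lambda h.\tag{4}$$

**Step 2. Stability.** Let $I_n$ be the indicator that, for every $k<n$, step $k$ is regular and $|e_k|\le\sqrt h$. It is $\mathcal F_{t_n}$-measurable and nonincreasing in $n$. Put
$$H_k:=h+|v_k|^2+|\beta_k|^2,\qquad E_n:=\max_{k\le n}I_k|e_k| .$$
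Suppose $I_{k+1}=1$. Since $h\Lambda\le\sqrt h$,
$$|e_k|+|v_k|+|w_k|\le2\sqrt h+|v_k|+|\beta_k|<r_0,$$
so $e_{k+1}=\Gamma(e_k,v_k,w_k)$. Also $w_k-v_k=hD(e_k)-\delta_k$. Lemma 7(ii) yields
$$|Q_{k+1}e_{k+1}-Q_ke_k+Q_k\delta_k|\le CH_k(|e_k|+|\delta_k|).$$
On $\{I_n=1\}$ the map $Q_n$ is an isometry. Summing over $k$ gives
$$E_n\le\max_{j\le N}\Big|\sum_{k<j}Q_k\delta_k\Big|+C\sum_{k<n}H_k(E_k+|\delta_k|).$$
Lemma 8 and conditioning on $\mathcal F_{t_k}$ show that $\|H_kE_k\|_q\le Ch\|E_k\|_q$ and $\|H_k\delta_k\|_q\le Ch^{5/2}$. By (4) and the discrete Grönwall inequality,
$$\|E_N\|_q\le Ce^{CT}\Lambda h.\tag{5}$$

**Step 3. The exceptional event.** If $I_N=1$, then $\mathrm{Err}\le E_N$. If $I_N=0$ and all steps are regular, the first $k$ with $|e_k|>\sqrt h$ has $I_k=1$, so $E_N>\sqrt h$. Thus (3) and (5) with $q=4p$ give
$$\mathbb P(I_N=0)\le CTh^{2p}+\big(Ce^{CT}\Lambda\sqrt h\big)^{4p}.$$
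By Lemma 9 and the Cauchy–Schwarz inequality,
$$\|\mathrm{Err}\|_p\le\|E_N\|_p+\|\mathrm{Err}\|_{2p}\,\mathbb P(I_N=0)^{1/(2p)}\le Ce^{CT}\Lambda^3h.\tag{6}$$
If $h\Lambda^2>1$ or $h>h_0$, the final bound in (6) follows directly from Lemma 9. It therefore holds for all $h\le1$ whenever $\sup|V|\le\Lambda$ and $\Lambda\ge1$.

**Step 4. Unbounded drift.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $\Lambda_j:=2^j\Lambda_0$, put $V_j:=\chi(|V|^2/\Lambda_j^2)V$. Then $|V_j|\le2\Lambda_j$ and $\|\nabla V_j\|_{\rm op}\le CL$. Let $\mathrm{Err}_j$ be the error for the drift $V_j$, with the same $B$ and $U_0$.

Let $Z$ be the largest value of $|V|$ along $(X_t)_{t\le T}$ and $(X^h_k)_{k\le N}$. On $\{Z<\Lambda_j\}$ the two constructions agree almost surely, by pathwise uniqueness and locality of stochastic integrals. Lemma 9 gives $\|Z\|_{8p}\le Ce^{CT}\Lambda_0$. Hence
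$$\|\mathrm{Err}\|_p\le\|\mathrm{Err}_0\|_p+\sum_{j\ge1}\|\mathrm{Err}_j\|_{2p}\,\mathbb P(Z\ge\Lambda_{j-1})^{1/(2p)}\le Ce^{CT}\Lambda_0^3h\sum_{j\ge0}2^{3j}2^{-4j}.\qquad\blacksquare$$

## 5 Long-Time and $p$-Wasserstein Convergence of RLD

Let $V=-\frac12\nabla\phi$, and assume the Bakry–Émery condition
$$\mathrm{Ric}+\nabla^2\phi\ge\lambda g,\qquad\lambda>0.\tag{7}$$
Let $\mu_\phi\propto e^{-\phi}\mathrm{vol}$ be the invariant law and $\hat\mu_k$ the law of $X^h_k$. In this section and in Appendix G, constants may also depend on $\phi$, $\lambda$ and $x_0$.

**Mixing error.** Under (7), solutions of (1) started at any $x,x'$ can be coupled so that, almost surely,
$$d(X_t,X'_t)\le e^{-\lambda t/2}d(x,x')\quad\text{for all }t\ge0.\tag{8}$$
This is Kendall's coupling by parallel displacement; see Wang (2014, Section 2.3). On a bounded time interval it can be chosen measurably in $(x,x')$. Indeed, one may select an optimal plan for the continuous cost $\sup_te^{\lambda t/2}d(\omega_t,\omega'_t)$ (Villani, 2009, Corollary 5.22).

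**Discretization error.** Theorem 4 controls the error over a time interval of length at most one, in terms of the drift at its starting point. Under Assumptions I, II and (7), Appendix G shows that $\mu_\phi$ has all moments. It also shows that, for $h\le1$ with $Lh\le\frac12$,
$$\sup_{k\ge0}\|V(X^h_k)\|_q\le C_q\quad\text{for every }q<\infty.\tag{9}$$

**Theorem 12.** *Let Assumptions I, II and (7) hold. Let $1\le p<\infty$, $h\le1$ and $Lh\le\frac12$. There is a coupling of $(X_t)_{t\ge0}$ and $(X^h_k)_{k\ge0}$ such that, for all $N$,*
$$\sup_{k\ge0}\|d(X^h_k,X_{t_k})\|_p\le Ch,\qquad\mathbb E\Big[\max_{k\le N}d(X^h_k,X_{t_k})^p\Big]\le C(1+t_N)h^p,$$
*with $C$ independent of $h$ and $N$. Consequently, the $p$-Wasserstein distance satisfies*
$$\mathcal W_p(\mu_\phi,\hat\mu_N)\le e^{-\lambda t_N/2}\,\mathcal W_p(\mu_\phi,\hat\mu_0)+Ch .$$

*Proof.* Divide time into blocks of length $\tau:=h\lfloor1/h\rfloor\in[\frac12,1]$. Suppose that $(X,X^h)=(x,y)$ at the start of a block. Start an auxiliary solution $X'$ at $y$. Couple $X^h$ with $X'$ by Theorem 4, couple $X$ with $X'$ by (8), and glue the two couplings along $X'$. Given the past, $X$ and $X^h$ each have the correct law on the block.

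Let $\epsilon_n$ be the largest distance between $X^h$ and $X'$ at the grid times of block $n$. Theorem 4 and (9) give $\|\epsilon_n\|_p\le Ch$. If $d_n$ is the distance between $X$ and $X^h$ at the start of block $n$, then $d_0=0$ and
$$d_{n+1}\le e^{-\lambda/4}d_n+\epsilon_n.$$
Thus $\sup_n\|d_n\|_p\le Ch$. Within block $n$ the error is at most $d_n+\epsilon_n$, and $[0,t_N]$ is covered by at most $1+2t_N$ blocks. This proves the two pathwise bounds. The last bound follows from the first, (8), and the invariance of $\mu_\phi$. $\blacksquare$

## 6 Conclusion

Under the transport coupling, GEM has strong order one on every complete manifold of bounded sectional curvature, for every smooth Lipschitz drift. Projecting ambient increments gives only order $1/2$ in general.

**Limitations and Future Works.** We have not tracked the dependence on the dimension, and we treat only time-independent drifts and exact exponential maps. The transport coupling uses the whole noise path within each step. It therefore does not by itself give an implementable coupling of two step sizes for multilevel Monte Carlo.

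## Appendix A. Geometry under Assumption I

Let $J$ be a Jacobi field along a geodesic on $[0,1]$ of length $l\le1$, written in a parallel frame. Then $|J''|\le Kl^2|J|$, so
$$|J(1)-J(0)-J'(0)|+|J'(1)-J'(0)|\le Cl^2\big(|J(0)|+|J'(0)|\big).\tag{A.1}$$
Take $J(0)=0$ and $r_0$ small. It follows that $\exp_x$ is nonsingular on $\mathcal B_x(10r_0)$, with Jacobian $1+\mathcal O(|v|^2)$.

Let $\psi(v):=|v|^2/2$. By the Gauss lemma, $\nabla\psi(v)$ is the terminal velocity of the ray to $v$. Hence $\nabla^2\psi$ maps $J(1)$ to $J'(1)$, and
$$|\nabla\psi|^2=2\psi,\qquad|\nabla^2\psi-g|\le C|v|^2\le\tfrac12.\tag{A.2}$$
The constants in this appendix do not increase when $r_0$ is decreased. Part (iii) below is a variant of the almost linear functions of Jost and Karcher (1982).

**Lemma A.1.** *For $r_0=r_0(m,K)$ small, the following hold.*

*(i) Any $y,z\in\mathcal B_x(r_0)$ are joined by a unique geodesic of length less than $4r_0$. With $r:=\max(|y|,|z|)$, it stays in $\{|v|\le r\}$ and has length at most $3r$. The map $(y,z)\mapsto\mathrm{Log}_yz$ is smooth.*

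*(ii) If $r\le r_0$ and a path is $r$-short with displacement $v$, then its reversal is $3r$-short with displacement $\bar v$.*

*(iii) For $0<\varrho<r_0$ there is a smooth map $\ell:\mathcal B_x(r_0)\to T_x\mathcal M$ with $\ell(0)=0$, $d\ell_0=\mathrm{id}$ and $|\nabla d\ell(y)|\le C(\varrho+|y|)^2/\varrho$.*

*Proof.* (i) Along a geodesic $\gamma$ from $y$ to $z$ of length $l$, (A.2) gives $(\psi\circ\gamma)''\ge l^2/2$. So $\gamma$ stays in $\{|v|\le r\}$, and $0\le\psi(\gamma(1/2))\le r^2/2-l^2/16$. Thus $l\le3r$.

Consider the map $(y,w)\mapsto(y,\mathrm{Exp}_yw)$ on the set where $|w|<4r_0$ and $y,\mathrm{Exp}_yw\in\mathcal B_x(r_0)$. It is a local diffeomorphism by (A.1). It is proper over $\mathcal B_x(r_0)^2$ because in fact $|w|\le3r_0$. It is therefore a covering map. The fiber over $(0,0)$ is one point, so it is a diffeomorphism.

(ii) If $(y_s)_{s\le h}$ is the lift of the path, then $s\mapsto\mathrm{Log}_{y_h}y_{h-s}$ is the lift of its reversal. It has norm less than $3r$ and ends at $\mathrm{Log}_v0=\bar v$.

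(iii) Put $\psi_z(y):=\frac12|\mathrm{Log}_zy|^2$. As in (A.2), $\nabla\psi_z(y)=-\mathrm{Log}_yz$ and $|\nabla^2\psi_z-g|\le C|\mathrm{Log}_zy|^2$. For an orthonormal basis $(E_i)$ of $T_x\mathcal M$, take
$$\langle\ell,E_i\rangle:=\frac{\psi-\psi_{\varrho E_i}+\varrho^2/2}{\varrho}.\qquad\blacksquare$$

**Proof of Lemma 7.** Put $R:=|e|+|w-v|$, and consider the curve
$$c(s):=\exp_{\exp_x(se)}\Pi_{se}\big(v+s(w-v)\big),\qquad s\in[0,1].$$
Its velocity is $J(1)$ for a Jacobi field with $J(0)=\Pi_{se}e$ and $J'(0)=\Pi_{se}(w-v)$. Let $u_s\in T_x\mathcal M$ be the parallel translate of $c'(s)$ back along the two geodesics that define $c(s)$. By (A.1),
$$|u_s-(e+w-v)|\le C(|v|+|w|)^2R .$$
Bounding the length of $c$ proves (i).

For (ii), assume $\varrho>0$ and build the same curve in the lifted ball. It runs from $v$ to $z:=\mathrm{Exp}_e(\Pi_ew)$. Take $\ell$ from Lemma A.1(iii), so that $|\nabla d\ell|\le C\varrho$ on $\{|y|\le\varrho\}$. If $\tilde u$ is the parallel translate of $u\in T_x\mathcal M$ along a path of length at most $4\varrho$ in this set, then
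$$|d\ell(\tilde u)-u|\le C\varrho^2|u| .$$
Apply this to the velocities of $c$, and to those of the geodesic from $v$ to $z$. With $\Gamma=\Gamma(e,v,w)$, integration gives
$$\ell(z)-\ell(v)=e+w-v+\mathcal O(\varrho^2R),\qquad\ell(z)-\ell(v)=\Pi_v^{-1}\Gamma+\mathcal O(\varrho^2|\Gamma|).$$
For $r_0$ small these imply $|\Gamma|\le CR$, and then (ii). $\blacksquare$

## Appendix B. One-Step and Moment Estimates

In this appendix and the next we consider step $0$ and omit its index. The lift is $v_s$, and its final value is $v_\sigma$.

**Proof of Lemma 8.** Since $\exp_x$ is a local isometry, the lift satisfies Itô's formula up to time $\sigma$. Apply it to $\psi$, and use (A.2), BDG and $h\Lambda\le\sqrt h$. This gives
$$\|v^*\|_{2q}^2\le C\big(h+\sqrt h\,\|v^*\|_{2q}\big).$$
As $v^*\le r_0$, we conclude that $v^*=\mathcal O_*(\sqrt h)$.

Take $\ell$ from Lemma A.1(iii) with $\varrho=\sqrt h$, and put $\Theta:=(\sqrt h+v^*)^2/\sqrt h=\mathcal O_*(\sqrt h)$. Integration along the ray to $v_s$ gives, for $s\le\sigma$,
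$$|\Delta\ell(v_s)|\le C\Theta,\qquad|d\ell_{v_s}-\Pi_{v_s}^{-1}|\le C\Theta v^*,\qquad|\ell(v_s)-v_s|\le C\Theta(v^*)^2 .$$
Itô's formula for $\ell(v_\sigma)$ and BDG now show that
$$\eta:=v_\sigma-\int_0^\sigma\Pi_{v_s}^{-1}\big(U_s\,dB_s+V(X_s)\,ds\big)=\mathcal O_*(h^{3/2}).\tag{B.1}$$
By the definitions,
$$\delta=\eta+\int_0^\sigma D(v_s)\,ds-\Big[\int_\sigma^hO_sU_s\,dB_s+(h-\sigma)V(x)\Big].\tag{B.2}$$
The first integral is at most $Lhv^*$ in norm. The bracket is $\mathcal O_*(\sqrt h)$ and vanishes unless $v^*=r_0$. That event has probability $\mathcal O(h^q)$ for every $q$, so the bracket is $\mathcal O_*(h^2)$. $\blacksquare$

**Proof of Lemma 9.** Take $F$ from (F1), so that $|V|\le\Lambda_0+LF$. Up to the explosion time,
$$F(X_t)\le F(x_0)+\int_0^t\langle\nabla F,U\,dB\rangle+C\int_0^t\big(\Lambda_0+F(X_s)\big)\,ds .$$
The martingale has quadratic variation at most $Ct$. Grönwall's inequality and BDG give non-explosion and the first bound.

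For the scheme, (F1) gives $F(\exp_yu)\le F(y)+\langle\nabla F,u\rangle+C\min(|u|,|u|^2)$. For $u=hV+\sqrt h\,\xi$, the minimum is at most $2h|V|+4h|\xi|^2$. Hence
$$F(X^h_{k+1})\le F(X^h_k)+\sqrt h\,\langle\nabla F,\xi_k\rangle+Ch\big(\Lambda_0+F(X^h_k)+|\xi_k|^2\big).$$
The discrete versions of the same two inequalities finish the proof. $\blacksquare$

## Appendix C. The Bias as a Flux

Let $\gamma_s$ be the density of $\mathcal N(0,sI)$ on $T_x\mathcal M$. The first lemma is a heat kernel comparison in the manner of Cheeger and Yau (1981).

**Lemma C.1.** *Let $r\in\{r_0/3,r_0\}$ and $0<s\le1$. Under $\mathbb P^0_x$, consider the law of the displacement on the event that $X|_{[0,s]}$ is $r$-short. For $|v|\le r_0/6$, its Lebesgue density is $\gamma_s(v)\big(1+\mathcal O(s+|v|^2)\big)$.*

*Proof.* By (A.2) there is $\alpha>0$ with $|\Delta\psi-m|\le2\alpha\psi$. Put
$$\tau_\pm(t):=\frac{e^{\pm\alpha t}-1}{\pm\alpha},\qquad u_t^\pm:=(2\pi\tau_\pm)^{-m/2}\exp\Big(\pm\frac{\alpha mt}2-\frac\psi{\tau_\pm}\Big).$$
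Using $\tau_\pm'=1\pm\alpha\tau_\pm$ and $|\nabla\psi|^2=2\psi$, we find
$$\big(\partial_t-\tfrac12\Delta\big)u^\pm=\frac{\pm\alpha\psi+\frac12(\Delta\psi-m)}{\tau_\pm}\,u^\pm .$$
So $u^+$ is a supersolution and $u^-$ is a subsolution. Both converge to the unit mass at $0$ as $t\to0$.

Let $\mathsf p^r_s$ be the Dirichlet heat kernel of $\mathcal B_x(r)$. Apply the maximum principle from time $\epsilon$ and let $\epsilon\to0$. This gives
$$u_s^-(v)-\sup_{t\le s,\ |y|=r}u_t^-(y)\le\mathsf p^r_s(0,v)\le u_s^+(v).$$
Since $\tau_\pm(s)=s(1+\mathcal O(s))$, we have $u_s^\pm=\gamma_s(1+\mathcal O(s+|v|^2))$. The supremum is at most $Ce^{-r^2/(4s)}$, which is at most $Cs\gamma_s(v)$ for $|v|\le r/2$. Multiplying by the Jacobian $1+\mathcal O(|v|^2)$ proves the claim. $\blacksquare$

The second lemma expresses the contribution of the drift as a flux.

**Lemma C.2.** *There is a flux $A_1$ with $|A_1(v)|\le Ch^{3/2}e^{3|v|/\sqrt h}$ such that, for every $x$,*
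$$\int_{T_x\mathcal M}A_1\gamma_h\,dv=\int_0^h\!\!\int_{T_x\mathcal M}D\,\gamma_s\,dv\,ds .$$

*Proof.* For a unit vector $\theta$, put $\varphi_\theta(t):=\frac d{dt}D(\sqrt h\,t\theta)$. Then $|\varphi_\theta|\le L\sqrt h$. Let $\xi$ be standard Gaussian in $\mathbb R^m$, and let $f(\rho)=c\rho^{m-1}e^{-\rho^2/2}$ be the density of $|\xi|$. With $\theta$ uniform on the unit sphere, the right-hand side equals
$$h\,\mathbb E_\theta\int_0^\infty\mathsf k(t)\varphi_\theta(t)\,dt,\qquad\mathsf k(t):=\int_0^1\mathbb P(\sqrt s\,|\xi|>t)\,ds\le C(1+t)^me^{-t^2/2}.$$
Let $\mathsf j:=\mathbf 1_{[1,2]}$, and for $t,u\ge0$ put
$$\Sigma(t,u):=\mathsf k(t)\mathsf j(u)+\mathsf j(t)\mathsf k(u)-\mathsf j(t)\mathsf j(u)\int_0^\infty\mathsf k .$$
This kernel is symmetric, and $\int_0^\infty\Sigma(t,u)\,du=\mathsf k(t)$. Set $A_1(0)=0$, and for $v=\sqrt h\,\rho\theta$ with $\rho>0$ define
$$A_1(v):=\frac h{f(\rho)}\int_0^\rho\Sigma(t,\rho-t)\varphi_\theta(t)\,dt .$$
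Polar coordinates and the substitution $u=\rho-t$ give the required identity.

If $\bar\theta$ is the direction of $\bar v$, then $\varphi_{\bar\theta}(t)=-\Pi_v\varphi_\theta(\rho-t)$. The symmetry of $\Sigma$ therefore makes $A_1$ a flux.

Finally, $\Sigma(t,\rho-t)=0$ for $\rho<1$. For $\rho\ge1$ we have $|\Sigma(t,\rho-t)|\le C(1+\rho)^me^{-(\rho-2)^2/2}$ and $f(\rho)\ge ce^{-\rho^2/2}$. Hence $|A_1|\le Ch^{3/2}e^{3\rho}$. $\blacksquare$

**Proof of Proposition 10.**

*Step 1. Removing the drift.* By Girsanov's theorem, the process with drift is obtained from the driftless one through the density
$$\mathcal E_t=\exp\Big(\int_0^t\langle V,U\,dB\rangle-\frac12\int_0^t|V|^2ds\Big).$$
For $t\Lambda^2\le1$, under $\mathbb P^0_x$,
$$\|\mathcal E_t\|_2\le C,\qquad\|\mathcal E_t-1\|_2\le C\Lambda\sqrt t.\tag{C.1}$$
Under the new measure the driving Brownian motion is $B-\int U^{-1}V\,ds$. So the variable $\eta$ in (B.1) is the same with and without drift. Under $\mathbb P^0_x$ it is $\mathcal O_*(h^{3/2})$ and has mean $\mathbb E^0_x[v_\sigma]$. The integral $\int_0^\sigma D(v_s)\,ds$ is also $\mathcal O_*(h^{3/2})$ under $\mathbb P_x^0$. By (B.2) and (C.1),
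$$b(x)=\mathbb E^0_x[v_\sigma]+\mathbb E^0_x\int_0^\sigma D(v_s)\,ds+\mathcal O(\Lambda h^2).\tag{C.2}$$
The event $v^*>r_0/6$ and the corresponding Gaussian tails are negligible to every order in $h$. Lemmas C.1 and C.2 thus give
$$\mathbb E^0_x\int_0^\sigma D(v_s)\,ds=\int A_1\gamma_h\,dv+\mathcal O(h^2).\tag{C.3}$$

*Step 2. A symmetric density ratio.* The set $G$ contains the $(r_0/3)$-short paths and is contained in the $r_0$-short paths. By Lemma C.1, for $|v|\le h^{1/4}$,
$$\mathbb P^0_x(G_0,\ v_\sigma\in dv)=\nu(v)\gamma_h(v)\,dv,\qquad|\nu(v)-1|\le C(h+|v|^2).$$
We take $\nu$ Borel on $T\mathcal M$. For $h_0$ small, $\frac12\le\nu\le2$, which proves (i).

The heat kernel is symmetric, so the path measure $\int\mathbb P^0_x\,\mathrm{vol}(dx)$ is invariant under time reversal. Reversal preserves $G$ and sends the displacement $v$ to $\bar v$. Hence $\nu\gamma_h\,\mathrm{vol}(dx)\,dv$ is invariant under $v\mapsto\bar v$. So is $\gamma_h\,\mathrm{vol}(dx)\,dv$. It follows that $\nu(\bar v)=\nu(v)$ almost everywhere.

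*Step 3. The flux.* Define
$$A(v):=\mathbf 1_{|v|\le h^{1/4}}\,\frac{(\nu(v)-1)v+A_1(v)}{\nu(v)} .$$
By Step 2 and Lemma C.2, this is a flux with the stated bound. Since $v\gamma_h(v)$ is odd,
$$a(x)=\mathbb E^0_x\big[v_\sigma;\ G_0,\ |v_\sigma|\le h^{1/4}\big]+\int_{|v|\le h^{1/4}}A_1\gamma_h\,dv .$$
By (3) and the Gaussian tail bound, removing the restrictions changes this by $\mathcal O(h^2)$. Comparison with (C.2) and (C.3) proves (ii). $\blacksquare$

## Appendix D. Proof of Proposition 11

We may assume $q>2$. Put $A_k:=A(v_k)\mathbf 1_{G_k}$. By Proposition 10, $A_k=\mathcal O_*(h^{3/2})$ in the absence of drift, and $\sup|a|\le Ch^{3/2}$.

Note that $S_{l+n}-S_l$ is $Q_l$ applied to the functional $S_n$ of the path after time $t_l$. Since $\|Q_l\|_{\rm op}\le1$, the Markov property transfers bounds on $S_n$ to these increments.

**Step 1. Forward and backward martingales.** Fix $n\ge1$ with $t:=nh\le1$, and put
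$$M_n:=\sum_{k<n}Q_k\big(A_k-a(X_{t_k})\big).$$
This is a martingale sum under every $\mathbb P^0_z$. By BDG,
$$\sup_z\|M_n\|_{L^{2q}(\mathbb P^0_z)}\le C\sqrt n\,h^{3/2}.\tag{D.1}$$
Let $\hat M_n\in T_{X_t}\mathcal M$ be the same functional, evaluated on the reversed path $(X_{t-s})_{s\le t}$. On $G_0\cap\dots\cap G_{n-1}$, the reversed path has displacements $\bar v_{n-1},\dots,\bar v_0$. Using the flux identity and $Q_{k+1}\Pi_{v_k}=Q_k$, we get
$$Q_n\hat M_n=\sum_{k<n}Q_{k+1}\big(A(\bar v_k)-a(X_{t_{k+1}})\big)=-\sum_{k<n}Q_kA_k-\sum_{k=1}^nQ_ka(X_{t_k}).$$
Adding $M_n$ cancels the terms $A_k$:
$$2S_n=-M_n-Q_n\hat M_n+a(X_0)-Q_na(X_t).\tag{D.2}$$
The flux identity may fail on a null subset of $\{|v|\le h^{1/4}\}$. By Proposition 10(i), this set is almost surely avoided when the initial law has a density.

**Step 2. A block with a diffuse initial law.** Let the drift be zero and $X_0\sim\mathsf p_t(x,\cdot)\,\mathrm{vol}$. Reversibility gives
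$$\mathbb E|\hat M_n|^q=\int\mathbb E^0_z\big[\mathsf p_t(x,X_t)\,|M_n|^q\big]\,\mathrm{vol}(dz).$$
Take $t':=(1+2/\varepsilon)t$ in (F2). Then
$$\mathsf p_t(x,X_t)\le C\,\mathsf p_{t'}(x,z)\exp\big(\varepsilon d(z,X_t)^2/(2t)\big).$$
By Cauchy–Schwarz, (F2) and (D.1), the integrand is at most $C\mathsf p_{t'}(x,z)(\sqrt n\,h^{3/2})^q$. Integrating over $z$ yields $\|\hat M_n\|_q\le C\sqrt n\,h^{3/2}$.

By (3), the event that some $G_k$ with $k<n$ fails has probability at most $Ch^q$. On it we use $|S_n|\le Cnh^{3/2}$. Elsewhere we use (D.2). Altogether $\|S_n\|_q\le C\sqrt n\,h^{3/2}$ for this initial law, uniformly in $x$.

**Step 3. A point as initial law.** For $l\ge n$, the law of $X_{t_l}$ under $\mathbb P^0_x$ is a mixture of the laws $\mathsf p_{t_n}(x',\cdot)\,\mathrm{vol}$. Step 2 therefore gives
$$\|S_{l+n}-S_l\|_{L^q(\mathbb P^0_x)}\le C\sqrt n\,h^{3/2}\qquad(l\ge n,\ nh\le1).$$
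Split $S_n$ at the indices $1,2,4,\dots$, use $|S_1|\le Ch^{3/2}$, and sum the geometric series. We obtain
$$\sup_x\|S_n\|_{L^q(\mathbb P^0_x)}\le C\sqrt n\,h^{3/2}\qquad(nh\le1).\tag{D.3}$$

**Step 4. Restoring the drift.** Let $n_0:=\lfloor1/(h\Lambda^2)\rfloor\ge1$. Apply (D.3) with exponent $2q$, together with (C.1) and Cauchy–Schwarz. This shows that (D.3) also holds under $\mathbb P_x$ for $n\le n_0$. Splitting into blocks of at most $n_0$ steps gives, for all $l\ge0$ and $nh\le1$,
$$\|S_{l+n}-S_l\|_{L^q(\mathbb P_{x_0})}\le Ch^{3/2}\Big(\sqrt n+\frac n{\sqrt{n_0}}\Big)\le C\Lambda h\sqrt{nh}.$$

**Step 5. The maximum.** Every initial segment of an interval of $\lfloor1/h\rfloor$ steps is a union of dyadic blocks, at most one of each length. There are at most $(2^ih)^{-1}$ dyadic blocks of length $2^i$. As $q>2$,
$$\Big\|\max_{nh\le1}|S_{l+n}-S_l|\Big\|_q\le C\Lambda h\sum_{i\ge0:\,2^ih\le1}(2^ih)^{1/2-1/q}\le C\Lambda h .$$
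At most $1+2T$ such intervals cover $[0,T]$. $\blacksquare$

## Appendix E. Proof of Theorem 5

The Gauss equation gives Assumption I with $K=2\kappa^2$. Let $U$ be a horizontal frame along $X$ and put $B:=\int U^{-1}P(X)\,dW$. We are then in the setting of Section 3.2, with $U\,dB=P(X)\,dW$.

For fixed $z\in\mathbb R^n$ we have $\langle\nabla_u(Pz),u'\rangle=\langle\mathrm{II}(u,u'),z\rangle$. Therefore
$$\|\Pi_u^{-1}P(\exp_xu)-P(x)\|_{\rm op}\le\kappa|u|.\tag{E.1}$$
These maps have rank at most $m$, so the estimates below do not depend on $n$.

Assume (R) first. Keep the definitions of $v_k,\beta_k,\delta_k$, but now let $e_k$ be a shortest vector from $X_{t_k}$ to $X^h_k$. Put
$$\rho_k:=(|e_k|^2+h)^{1/2},\qquad\zeta_k:=\Pi_{e_k}^{-1}P(X^h_k)\Delta W_k-\beta_k,\qquad w_k:=\beta_k+\zeta_k+h\Pi_{e_k}^{-1}V(X^h_k).$$
Compare both terms of $\zeta_k$ with $P(X_{t_k})\Delta W_k$, using (E.1), Lemma 8 and BDG. Given $\mathcal F_{t_k}$, the vector $\zeta_k$ is centered and has $L^q$ norm at most $C(\sqrt h|e_k|+h)\le C\sqrt h\rho_k$. The same norm bound holds for
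$$u_k:=w_k-v_k=\zeta_k+hD(e_k)-\delta_k .$$

If $\sigma_k=h$ and $|v_k|+|w_k|\le1$, Lemma 7(i) and concavity of the square root give
$$\rho_{k+1}\le\rho_k+\frac{\langle e_k,u_k\rangle}{\rho_k}+\frac{|u_k|^2}{2\rho_k}+C(|v_k|+|w_k|)^2(|e_k|+|u_k|).$$
The complementary event has conditional probability $\mathcal O(h^q)$ for every $q$. On it we use $\rho_{k+1}-\rho_k\le d(X_{t_k},X_{t_{k+1}})+|w_k|$. By Lemma 9, the right-hand side has conditional $L^q$ norms at most $C\Lambda\le Ch^{-1/2}$.

Since $\rho_k\ge\sqrt h$, the two cases combine to give
$$\rho_{k+1}\le\rho_k+\langle e_k,\zeta_k\rangle/\rho_k+R_k,\qquad\|R_k\|_q\le Ch\|\rho_k\|_q .$$
For $q\ge2$ let $y_j:=\|\max_{k\le j}\rho_k\|_q$, which is finite by Lemma 9. By BDG and Young's inequality,
$$y_j\le\sqrt h+C\Big(h\sum_{k<j}y_k^2\Big)^{1/2}+Ch\sum_{k<j}y_k\le\sqrt h+\frac{y_j}2+Ch\sum_{k<j}y_k .$$
Hence $y_N\le Ce^{CT}\sqrt h$.

If $h\Lambda^2>1$ or $h>h_0$, Lemma 9 gives $\|\mathrm{Err}\|_p\le Ce^{CT}\Lambda^2\sqrt h$. Step 4 of Section 4.5, with exponent $2$ in place of $3$, then removes the bound on $|V|$. $\blacksquare$

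## Appendix F. Proof of Proposition 6

(i) The function $f:=\langle\cdot,x_0\rangle$ is $1$-Lipschitz and satisfies $\Delta f=-mf$. So $\mathbb Ef(X_T)=e^{-mT/2}$. Each GEM step multiplies the mean of $f$ by
$$\mathbb E\cos(\sqrt h|\xi|)=1-\frac{mh}2+\frac{m(m+2)h^2}{24}+\mathcal O(h^3)=\exp\Big(-\frac{mh}2-\frac{m(m-1)h^2}{12}+\mathcal O(h^3)\Big).$$
The claim follows from $\mathbb E\,d(X^h_N,X_T)\ge|\mathbb Ef(X^h_N)-\mathbb Ef(X_T)|$.

(ii) By this expansion, the one-step laws of (1) and (2) on the unit sphere differ for some step size $h_*$. The same holds in hyperbolic space, where $f=\cosh d(x_0,\cdot)$ has the means $e^{mh/2}$ and $\mathbb E\cosh(\sqrt h|\xi|)$. In both cases the two laws have positive $\mathcal W_1$ distance.

Multiply the metric by $h/h_*$. The laws at step size $h$ in the new metric are those at step size $h_*$ in the old one. Distances are multiplied by $\sqrt{h/h_*}$, and the sign of the curvature is unchanged.

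(iii) This is the Lévy area obstruction of Clark and Cameron (1980). Let $J$ be rotation by $\pi/2$, and put
$$\mathcal A_k:=\int_{t_k}^{t_{k+1}}\langle J(W_s-W_{t_k}),dW_s\rangle,\qquad\mathcal A:=\sum_{k<N}\mathcal A_k .$$
Then $\|\mathcal A\|_2=\sqrt{Th}$. Reflecting each Brownian bridge in its chord changes the sign of $\mathcal A$, so $\mathbb E[\hat X\mathcal A]=0$.

In Itô form, $dX=-\frac12X\,dt+P(X)\,dW$ with $P(x)=I-xx^\top$. Consequently,
$$\mathbb E[X_T\mathcal A_k]=\int_{t_k}^{t_{k+1}}e^{-(T-s)/2}\,\mathbb E\big[P(X_s)J(W_s-W_{t_k})\big]\,ds .$$
With $x=X_{t_k}$, $y=Jx$ and $w=W_s-W_{t_k}$, we have
$$P(X_s)=P(x)-\langle y,w\rangle(xy^\top+yx^\top)+\mathcal O_*(h).$$
Thus $\mathbb E[P(X_s)Jw\mid\mathcal F_{t_k}]=(s-t_k)Jx+\mathcal O(h^{3/2})$. Since $\mathbb EX_{t_k}=e^{-t_k/2}x_0$, summation gives
$$\mathbb E[(X_T-\hat X)\mathcal A]=\tfrac12The^{-T/2}Jx_0+\mathcal O(Th^{3/2}).$$
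Apply Cauchy–Schwarz and $|X_T-\hat X|\le d(X_T,\hat X)$. $\blacksquare$

## Appendix G. Moment Bounds for RLD

Let $\gamma$ be a unit-speed minimizing geodesic of length $l$ from $x_0$ to $x$. For $l\ge2$, apply the second variation formula with the cutoff $\min(s,1,l-s)$. Together with Assumption I, it gives $\int_0^l\mathrm{Ric}(\gamma',\gamma')\le C$. For $l<2$ this bound is immediate. By (7),
$$\langle\nabla\phi(x),\gamma'(l)\rangle\ge\lambda l-C .$$
Since $\|\nabla^2\phi\|_{\rm op}\le2L$, the function $\Phi:=1+\phi-\min\phi$ therefore satisfies
$$c\big(1+d(x_0,\cdot)^2\big)\le\Phi\le C\big(1+d(x_0,\cdot)^2\big),\qquad c\Phi-C\le|\nabla\phi|^2\le C\Phi .$$
Volumes of balls grow at most exponentially, so $\mu_\phi$ is well defined and has all moments.

Put $\Phi_k:=\Phi(X^h_k)$. For $Lh\le\frac12$, Taylor's formula along the GEM step gives
$$0\le\Phi_{k+1}\le\Phi_k-\tfrac h4|\nabla\phi|^2+\sqrt h\,\langle\nabla\phi,\xi_k\rangle+2Lh|\xi_k|^2\le(1-ch)\Phi_k+\sqrt h\,\langle\nabla\phi,\xi_k\rangle+Ch(1+|\xi_k|^2),$$
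where we may take $c\le1$. Raise this to an even power $q$ and condition on the past. The term linear in $\xi_k$ has mean zero. Using $|\nabla\phi|^2\le C\Phi$ and $\Phi\ge1$ for the other terms, we obtain
$$\mathbb E\Phi_{k+1}^q\le(1-ch)\,\mathbb E\Phi_k^q+Ch\,\mathbb E\Phi_k^{q-1}\le(1-ch/2)\,\mathbb E\Phi_k^q+Ch .$$
So $\sup_k\mathbb E\Phi_k^q\le C$, which proves (9). $\blacksquare$

## References

- K. Bharath, A. Lewis, A. Sharma and M. V. Tretyakov (2025). Sampling and estimation on manifolds using the Langevin diffusion. *J. Mach. Learn. Res.* 26. arXiv:2312.14882.
- O. Butkovsky, K. Dareiotis and M. Gerencsér (2021). Approximation of SDEs: a stochastic sewing approach. *Probab. Theory Related Fields* 181.
- J. Cheeger and S.-T. Yau (1981). A lower bound for the heat kernel. *Comm. Pure Appl. Math.* 34.
- X. Cheng, J. Zhang and S. Sra (2022). Efficient sampling on Riemannian manifolds via Langevin MCMC. *NeurIPS*. arXiv:2402.10357.
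- J. M. C. Clark and R. J. Cameron (1980). The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer.
- S. Cox and E. Luesink (2026). Stochastic processes on reductive homogeneous and symmetric spaces. arXiv:2610.42025.
- A. B. Cruzeiro, P. Malliavin and A. Thalmaier (2004). Geometrization of Monte-Carlo numerical analysis of an elliptic operator: strong approximation. *C. R. Math.* 338, 481–486.
- A. M. Davie (2014). KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*, Springer.
- V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh and A. Doucet (2022). Riemannian score-based generative modelling. *NeurIPS*.
- E. P. Hsu (2002). *Stochastic Analysis on Manifolds*. American Mathematical Society.
- J. Jost and H. Karcher (1982). Geometrische Methoden zur Gewinnung von a-priori-Schranken für harmonische Abbildungen. *Manuscripta Math.* 40.
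- P. Li and S.-T. Yau (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.
- T. J. Lyons and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- G. N. Milstein and M. V. Tretyakov (2021). *Stochastic Numerics for Mathematical Physics*, 2nd ed. Springer.
- M. J. Piggott and V. Solo (2016). Geometric Euler–Maruyama schemes for stochastic differential equations in SO(n) and SE(n). *SIAM J. Numer. Anal.* 54.
- A. V. Shaposhnikov (2016). Some remarks on Davie's uniqueness theorem. *Proc. Edinb. Math. Soc.* 59.
- L.-F. Tam (2010). Exhaustion functions on complete manifolds. In *Recent Advances in Geometric Analysis*, International Press.
- C. Villani (2009). *Optimal Transport: Old and New*. Springer.
- F.-Y. Wang (2014). *Analysis for Diffusion Processes on Riemannian Manifolds*. World Scientific.
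- X. Wang and V. Solo (2025). Geometry-preserving numerical scheme for Riemannian stochastic differential equations. Preprint.
- X. Wang and V. Solo (2026). Geometric Milstein scheme for stochastic differential equations on SO(n) and SE(n). arXiv:2605.04480.
- Z. Zhan and M. Sugiyama (2026). Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626.
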